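# All or nothing: What the answers to policy queries reveal about a POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that does not know its Partially Observable Markov Decision Process (POMDP) can ask an expert which action to take. Each answer is one symbol, with no value or probability attached. In a finite, fully observable problem, such answers typically leave an open set of models feasible.

In this work, we show that under partial observability the answers obey an all-or-nothing law. Consider almost any dynamics away from one critical value of a growth rate, and almost any expert represented by α-vectors. Either the expert's policy reads only a finite window of the history, and an open set of models remains feasible, or the answers determine the belief dynamics up to explicit symmetries. Under a condition on the numbers of states, actions and observations, they then determine the transition and observation probabilities exactly. Both cases occur with positive probability. The proof rests on a rigidity theorem for the signs of weighted automata. We also exhibit an open set of POMDPs in which the optimal policy determines the reward up to scaling and shaping.

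*Keywords:* Partially observable Markov decision process; Policy queries; Identifiability; Weighted automata

## 1. Introduction

A POMDP describes an agent that must act on noisy evidence about a hidden state. Its parameters are hard to specify, and the people who understand a task can usually name a good action more reliably than a number. Doshi-Velez, Pineau and Roy [1] therefore proposed *policy queries*: the agent asks an expert what to do after the current history, and reweights its candidate models by their agreement with the answer.

The method depends on the *feasible region*, the set of models that agree with the expert. Fig. 2 of [1] shows this region becoming small in a two-parameter example. The same paper observes that good behavior need not require the exact parameters. What, then, remains feasible once every query has been answered?

A reported value or action probability would give an equation in the parameters. A reported action gives only inequalities. Moreover, beliefs forget the distant past, so even infinitely many answers may carry only finitely many bits. We prove three results about when they carry more.

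First, **the answers are all or nothing** (Theorem 6.1). We attach a growth rate $\rho$ to the dynamics. If $\rho<1$, almost every expert has a finite-window policy and leaves an open set of models feasible. If $\rho>1$, almost every expert is either of that kind or *rigid*. When
$$|A|\,(|S|-|O|)\ge |S|, \tag{1}$$
the answers of a rigid expert determine the transition and observation probabilities, up to renaming states. No observation frequencies, rewards or values are needed. Five of the six problem sizes in Table 2 of [1] satisfy (1).

Second, **rigidity applies to imitators of every dimension** (Theorem 5.4). Any completely reducible linear recurrent system that reproduces a rigid expert has the true belief dynamics as an algebraic quotient.

Third, **the answers can determine the reward** (Theorem 6.5). On an open set of POMDPs with known dynamics, the only rewards consistent with the optimal infinite-horizon policy are scaled and shaped copies of the true one.

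## 2. The POMDP model

The sets $S,A,O$ of states, actions and observations are finite, each has at least two elements, and $n=|S|$. Let $T_a$ be the transition matrix of action $a$. Let $\Omega_{a,o}$ be the column vector of probabilities of observing $o$ in each state after action $a$, and put $D_{a,o}=\operatorname{diag}(\Omega_{a,o})$. The reward $R$ consists of column vectors $r_a$, and the discount is $\gamma<1$.

**Assumption 2.1.** All transition and observation probabilities are positive.

"Almost every" refers to Lebesgue measure, and so means probability one under the Dirichlet priors of [1].

A *letter* is a pair $\sigma=(a,o)$, with matrix $M_\sigma=T_aD_{a,o}$. Histories are words, and $M_{\sigma_1\cdots\sigma_k}=M_{\sigma_1}\cdots M_{\sigma_k}$. Beliefs are row vectors in the simplex $\Delta$. Bayes' rule reads
$$x\cdot w=\frac{xM_w}{xM_w\mathbf 1},\qquad b_h=b_0\cdot h.$$
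Each letter maps $\Delta$ into its interior and strictly contracts Hilbert's projective metric [2]. Hence the diameter of $\Delta\cdot w$ tends to zero uniformly as $|w|\to\infty$. Define the *attractor* and the *growth rate* by
$$\Lambda=\bigcap_k\bigcup_{|w|=k}\Delta\cdot w,\qquad \rho=\limsup_{k\to\infty}\Big(\sum_{|w|=k}\operatorname{diam}(\Delta\cdot w)\Big)^{1/k}.$$
The set $\Lambda$ is compact, $\Lambda\cdot w\subseteq\Lambda$, and the closure of the reachable beliefs is $\Lambda\cup\{b_h\}_h$. These definitions make sense for any finite family of positive matrices.

**Definition 2.2.** A family $(M_\sigma)$ of positive matrices is *generic* if:

- **(G1)** The $M_\sigma$ are invertible and their products are Zariski dense in $\mathrm{PGL}_n$.
- **(G2)** If $q$ is the right Perron vector of a nonempty product and $u\ne v$ have equal length, then $M_uq$ and $M_vq$ are not proportional.

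We mostly use (G1) as follows: given finitely many nonzero homogeneous polynomials in the entries of a matrix, some word $y$ makes all of them nonzero at $M_y$. Appendix A shows that almost every $(T,\Omega)$ is generic.

## 3. Policy queries

The oracle in the experiments of [1] runs finitely many Bellman backups, so its policy is given by finitely many α-vectors. We allow any such policy. Let $Q_a(x)$ be the maximum of $x\alpha$ over a finite set of vectors labeled $a$; actions without vectors are ignored. The answer at history $h$ is
$$\pi(h)=\arg\max_a\,\big(Q_a(b_h)+\beta_a\big),$$
with ties broken in a fixed order. Our results hold for every choice of α-vectors and almost every *bias* $\beta\in\mathbb R^A$, which may be arbitrarily small. By Fubini's theorem, they also hold with $\beta=0$ for almost every choice of α-vectors. A belief at which two actions attain the maximum is a *tie*.

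A *controller* of dimension $d$ consists of a row vector $\zeta_0\in\mathbb R^d$, invertible real matrices $B_\sigma$, and test vectors $\ell_1,\dots,\ell_J$. Its output at $h$ is a function of the signs of the numbers $\zeta_0B_h\ell_e$. It is *semisimple* if $\mathbb R^d$ is a direct sum of minimal subspaces invariant under all the $B_\sigma$. It *reproduces* $\pi$ if its output is $\pi(h)$ for every $h$.

Call a POMDP *nondegenerate* if it satisfies Assumption 2.1, its transition matrices are invertible, and no two states have the same observation distribution under every action. Every α-vector policy of such a POMDP is a semisimple controller, with differences of α-vectors as tests. Indeed, the algebra generated by its letters contains the matrices $D_{a,o}^{-1}D_{a,o'}$, which separate states. It therefore contains all diagonal matrices. Since it also contains a positive matrix, it is the full matrix algebra.

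## 4. Solution approach

Throughout Sections 4 and 5, $(M_\sigma)$ is a generic family. We first construct a coordinate $\varphi$ on the simplex (Section 4.1). Appending suitable words to histories makes one decision boundary act as any threshold on $\varphi$ (Section 4.2). When $\rho>1$, other words shift $\varphi$ by any prescribed amounts (Section 4.3). Section 5 uses these shifts to align many differently contracting words against the same thresholds, which constrains the eigenvalues of an imitator.

### 4.1. Regular words and ratio functions

We need one result on matrix products. Let $G$ be the identity component of the real points of a reductive linear algebraic group. Its Jordan projection $\operatorname{Jor}:G\to\mathfrak a$ takes values in a Cartan subspace. In any algebraic representation, the logarithms of the moduli of the eigenvalues of $g$ are fixed linear forms, the restricted weights, evaluated at $\operatorname{Jor}(g)$. Put $\mathfrak a_S=\mathfrak a\cap\operatorname{Lie}[G,G]$. Breuillard and Sert [3, Theorems 1.3 and 1.4], refining Benoist [4], prove:

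> If a finite set $X\subset G$ generates a Zariski-dense subgroup, then $\frac1k\operatorname{Jor}(X^k)$ converges in the Hausdorff metric to a convex set whose affine hull contains a translate of $\mathfrak a_S$.

**Lemma 4.1.** *Let $\Gamma$ be a finitely generated monoid of invertible real matrices with reductive Zariski closure, and let $G$ be the identity component of the real points of that closure. Given finitely many linear forms on $\mathfrak a$, none identically zero on $\mathfrak a_S$, some $g\in\Gamma\cap G$ makes all of them nonzero at $\operatorname{Jor}(g)$.*

**Proof.** The subgroup $G$ is normal of finite index $m$, so every coset meeting the group $\langle\Gamma\rangle$ has a representative in $\Gamma$. The Schreier generators of $\langle\Gamma\rangle\cap G$ thus have the form $g_1g_2^{-1}=(g_1g_2^{m-1})(g_2^m)^{-1}$ with $g_1,g_2\in\Gamma$. Both bracketed elements lie in $\Gamma\cap G$. Hence a finite set $X\subset\Gamma\cap G$ generates a Zariski-dense subgroup of $G$.

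If the lemma failed, the convex limit set would lie in the union of the kernels of the forms, and hence in one kernel. That form would vanish on $\mathfrak a_S$. □

Call a word $z$ *regular* if $M_z$ has distinct positive eigenvalues $\mu_1>\dots>\mu_n$, and put $\kappa(z)=\mu_2/\mu_1$. Regular words exist: apply Lemma 4.1 to the roots of $\mathrm{PGL}_n$ and square the resulting word.

For a function $f$ on $\Delta$, write $f_w(x)=f(x\cdot w)$, so that $f_{uw}=(f_w)_u$. Let $\|f\|$ be the supremum norm and $\operatorname{osc}f=\max f-\min f$. Let $C_0$ be the largest ratio of two entries in one column of any $M_\sigma$, and set
$$\mathcal F=\{\,x\mapsto xp/xq\ :\ q>0,\ \max q\le C_0\min q\,\}.$$
This class contains the linear functions. It is closed under $f\mapsto f_w$ and under affine changes of value. Normalizing $\min q=1$ shows that its bounded subsets are precompact. Compactness and invertibility give, for each word $u$, a constant $C_u$ such that
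$$\operatorname{osc}f_u\ge \operatorname{osc}f/C_u\qquad(f\in\mathcal F). \tag{2}$$

For regular $z$, let $q_z,p_z$ be right eigenvectors for $\mu_1,\mu_2$. Let $x_z\in\Delta$ and $v_z$ be the corresponding left eigenvectors, normalized by $x_zq_z=v_zp_z=1$. Put $\varphi^z(x)=xp_z/xq_z\in\mathcal F$. Expanding $xM_z^k$ in eigenvectors gives, for $f=xp/xq$,
$$f(x\cdot z^k)=f(x_z)+\kappa(z)^k\big(L_z(f)\,\varphi^z(x)+o(1)\operatorname{osc}f\big), \tag{3}$$
where
$$L_z(f)=\frac{(v_zp)(x_zq)-(x_zp)(v_zq)}{(x_zq)^2}.$$
The error term is uniform in $x\in\Delta$ and $f\in\mathcal F$.

If $f$ is nonconstant, the numerator of $L_z(f_y)$ is a nonzero quadratic form in $M_y$. By (G1) it is nonzero for some $y$. By compactness, there are a finite set of words $Y$ and a constant $C$ such that
$$\max_{y\in Y}|L_z(f_y)|\ge\operatorname{osc}f/C\qquad(f\in\mathcal F). \tag{4}$$

Fix one regular word $z_0$. We abbreviate $\varphi=\varphi^{z_0}$, $\kappa=\kappa(z_0)$, $L=L_{z_0}$ and $x_0=x_{z_0}$.

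### 4.2. From one decision boundary to every threshold

**Lemma 4.2.** *Let $g$ be continuous and piecewise linear on $\Delta$, with finitely many pieces. Almost every $\lambda\in\mathbb R$ has the following property. If an open set $U$ contains a point of $\Lambda$ where $g=\lambda$, then for all $c\in\mathbb R$ and $\epsilon>0$ there are a word $w$ and a number $t\ne0$ with*
$$\Delta\cdot w\subset U,\qquad \big\|(g_w-\lambda)/t-(\varphi-c)\big\|<\epsilon.$$

**Proof.** Let $m$ hyperplanes divide $\Delta$ into cells on whose closures $g$ is linear. There is a finite set $\mathcal U$ of words such that, for any $m$ nonzero linear forms, some $\Delta\cdot u$ with $u\in\mathcal U$ avoids all their zeros. To see this, note that (G1) gives a point of $\Lambda$ that avoids the zeros, and this point lies in arbitrarily small sets $\Delta\cdot u$. Avoidance is an open condition on the normalized forms, so compactness gives $\mathcal U$.

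It suffices to treat $U$ from a countable base and rational $c,\epsilon$. Fix these, and let $E$ be the Borel set of $\lambda\in g(\Lambda\cap U)$ for which no $w,t$ exist. Take $\lambda_0=g(x)\in E$, with $x\in\Lambda\cap U$, where $\lambda_0$ is not the value of a constant piece. We show that $\lambda_0$ is not a density point of $E$. Lebesgue's density theorem then shows that $E$ is null.

Choose $w_k$ of length $k$ with $x\in\Delta\cdot w_k$. For large $k$, this set lies in $U$ and meets only closed cells that contain $x$. Pulling the hyperplanes back by $w_k$, we find $u\in\mathcal U$ such that $\Delta\cdot uw_k$ lies in one cell. On that cell $g$ is a nonconstant linear function $l$ with $l(x)=\lambda_0$. Put $r_k=\operatorname{osc}l_{w_k}$. Then $0<r_k\to0$ and $\|l_{w_k}-\lambda_0\|\le r_k$.

By (2) and (4), some $f=l_{yuw_k}$ has $r_k/C\le|L(f)|\le Cr_k$, with $C$ independent of $k$. By (3), there is $K$, also independent of $k$, such that $w=z_0^Kyuw_k$ and $t=\kappa^KL(f)$ satisfy
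$$\|(g_w-f(x_0))/t-\varphi\|<\epsilon/2.$$
Thus $f(x_0)+tc'\notin E$ whenever $|c'-c|<\epsilon/2$. These values fill an interval of length comparable to $r_k$, within distance $O(r_k)$ of $\lambda_0$. □

We say that $\pi$ *resolves* $\varphi$ if, for every $c\in\mathbb R$ and every finite set $H$ of histories, there is a word $w$ such that
$$h,h'\in H,\quad\varphi(b_h)<c<\varphi(b_{h'})\quad\Longrightarrow\quad\pi(hw)\ne\pi(h'w).$$

**Lemma 4.3.** *For almost every $\beta$, either $\Lambda$ contains no tie or $\pi$ resolves $\varphi$.*

**Proof.** Fix actions $a\ne a'$, the difference $\lambda=\beta_{a'}-\beta_a$, and all other biases. Put $g=Q_a-Q_{a'}$. On the compact set $\Lambda\cap\{g=\lambda\}$, consider the largest margin by which $a$ beats all actions other than $a,a'$. This margin is zero for at most one value of $\beta_a$. Hence, for almost every $\beta$, if $\Lambda$ contains a tie then it contains a tie between exactly two actions.

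Near such a point, the answer is determined by the sign of $g-\lambda$. For almost every $\beta$, Lemma 4.2 applies to this $\lambda$. Use it with $\epsilon$ smaller than every nonzero $|\varphi(b_h)-c|$, $h\in H$. □

### 4.3. Shifting the coordinate

**Lemma 4.4.** *If $\rho>1$, then for every $\delta>0$ there are words $u,v$ with $0<\|\varphi_u-\varphi_v\|\le\delta\operatorname{osc}\varphi_u$.*

**Proof.** Write $\varphi=xp/xq$. The numerator of $\varphi_y(x)-\varphi_y(x')$ is the pairing of $x\wedge x'$ with $M_yp\wedge M_yq$. By (G1), finitely many of the latter span $\bigwedge^2\mathbb R^n$. Contracting $x\wedge x'$ with $\mathbf 1$ gives $\pm(x-x')$. Consequently, for some finite set $Y'$,
$$\operatorname{diam}(\Delta\cdot w)\le C\max_{y\in Y'}\operatorname{osc}\varphi_{wy}.$$
Thus there are $\rho_1>1$ and $y\in Y'$ with $\sum_{|w|=k}\operatorname{osc}\varphi_{wy}\ge\rho_1^k$ for infinitely many $k$.

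By (2), these oscillations occupy $O(k)$ dyadic ranges. Some range $(r,2r]$ therefore contains at least $\rho_1^k/(Ckr)$ of them. The range of $\varphi$ is covered by $O(1/r)$ intervals of length $r$, so an unbounded number of these functions have their minima in one interval. After a common translation and division by $r$, they take values in $[0,3]$ and have oscillation above 1. By precompactness, two of them are within $\delta$.

They are distinct. Otherwise $(xM_up)(xM_vq)=(xM_vp)(xM_uq)$ identically in $x$. Unique factorization would make $M_uq$ proportional to $M_vq$, contrary to (G2). □

Call a finite set $F\subset\mathbb R$ *realizable* if, for every $\epsilon>0$, there are numbers $s$ and $t\ne0$ and words $y_\tau$ with
$$\|(\varphi_{y_\tau}-s)/t-(\varphi+\tau)\|<\epsilon\qquad(\tau\in F).$$
Subsets, translates and limits of realizable sets are realizable.

**Lemma 4.5.** *If $\rho>1$, every finite set is realizable.*

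**Proof.** We proceed in three steps.

1. **A small shift.** Fix $\eta>0$. Take pairs from Lemma 4.4 with $\delta\to0$. Rescale each pair by a common affine map to get $f^m,\tilde f^m$, where $f^m$ has range $[0,1]$. Put $\delta_m=\|\tilde f^m-f^m\|$.

   Each function $(\tilde f^m-f^m)/\delta_m$ is a quadratic form divided by a function with values in $[1,C_0^2]$. Along a subsequence, these functions converge uniformly to a nonzero $\psi$ of the same kind, and $f^m\to f$. By (G1), choose $y$ with $L(f_y)\ne0$ and $\psi(x_0\cdot y)\ne0$. Choose $K_m\to\infty$ so that
   $$\tau_m=\frac{\delta_m\,\psi(x_0\cdot y)}{\kappa^{K_m}L(f_y)}$$
   has modulus in $[\kappa\eta,\eta]$.

   Compose $f^m$ and $\tilde f^m$ with $z_0^{K_m}y$, subtract $f^m(x_0\cdot y)$, and divide by $\kappa^{K_m}L(f_y)$. By (3), the results are $\varphi+o(1)$ and $\varphi+\tau_m+o(1)$. Passing to a limit and translating, we find $\tau\in[\kappa\eta,\eta]$ for which both $\{0,\tau\}$ and $\{0,-\tau\}$ are realizable.

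2. **Adding a shift.** Let $s,t,(y_\tau)$ realize $F$ to accuracy $\epsilon$. By Step 1 with $\eta|t|$ in place of $\eta$, some $\{0,t\tau'\}$ with $\tau'\in[\kappa\eta,\eta]$ is realizable. Let $u,v$ realize it to accuracy $\epsilon|t|$. Then the words $y_\tau u$ and $y_\tau v$ realize $F\cup(F+\tau')$ to accuracy $2\epsilon$. Letting $\epsilon\to0$ along a subsequence shows that $F\cup(F+\tau')$ is realizable for some $\tau'\in[\kappa\eta,\eta]$.

3. **Iteration.** Starting from $\{0\}$, we obtain arbitrarily long realizable increasing sequences with gaps in $[\kappa\eta,\eta]$. Every finite set is a limit of subsets of their translates as $\eta\to0$. □

## 5. Rigidity of the answers

### 5.1. Sign changes and low rank

The first lemma says that a lasting change in a controller's output requires two exponential terms of different rates to be of comparable size.

**Lemma 5.1.** *Let $\nu_1,\dots,\nu_m$ be distinct nonzero complex numbers whose phases generate a torsion-free group, and let $J\ge1$. There is an integer $K$ with the following property. Suppose the sequences $f_e(k)=\sum_ia_{ei}\nu_i^k$, for $1\le e\le J$, are real, and their sign vector at every $k\in[-K,-1]$ differs from their sign vector at every $k'\in[1,K]$. Then there are $e,i,i'$ with $|\nu_i|>|\nu_{i'}|$, $a_{ei}a_{ei'}\ne0$ and $1/K\le|a_{ei}/a_{ei'}|\le K$.*

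**Proof.** Otherwise, take counterexamples with $K\to\infty$. Discard the zero sequences, normalize the others by their largest coefficient modulus, and pass to a limit. Each limit has coefficients on only one modulus, so it is a positive exponential times a nonzero combination $t_e(k)$ of powers of phases.

The group ring of a torsion-free abelian group has no zero divisors, and distinct characters of $\mathbb Z$ are linearly independent. Hence all the $t_e$ are nonzero at some integer. By recurrence of rotations, the same signs occur at some $k<0$ and some $k'>0$. Sufficiently late counterexamples then have equal sign vectors at $k$ and $k'$, a contradiction. □

For a matrix $X$ with nonzero entries, the *cross ratio* of rows $i<i'$ and columns $j<j'$ is
$$[X]=\left|\frac{X_{ij}X_{i'j'}}{X_{ij'}X_{i'j}}\right|.$$
We use the product Ramsey theorem [5]: if the cells, or the $2\times2$ subgrids, of a large enough grid are colored with a fixed number of colors, then some subgrid of prescribed size is monochromatic.

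**Lemma 5.2.** *For every $d$ there is $N_1$ such that no two complex $N_1\times N_1$ matrices $X,X'$, with nonzero entries and rank at most $d$, satisfy $[X']/[X]>((d+1)!)^2$ on every $2\times2$ subgrid.*

**Proof.** Put $C=(d+1)!$. Each subgrid would have $[X']>C$ or $[X]<1/C$. Pass to a $(d+1)\times(d+1)$ grid on which one alternative always holds. Reversing the columns if necessary, we obtain a matrix of rank at most $d$ whose cross ratios all exceed $C$.

In the expansion of its determinant, exchanging an inverted pair multiplies the modulus of a term by more than $C$. The diagonal term is therefore more than $C$ times each of the other $C-1$ terms. The determinant is nonzero, contradicting the rank bound. □

### 5.2. The rigidity theorem

Fix a controller. Call $z$ *admissible* if it is regular, $B_z$ is diagonalizable over $\mathbb C$, and the phases of its eigenvalues generate a torsion-free group. The following finite set compares the controller's rates with the contraction rate of the true belief:
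$$\Theta(z)=\left\{\frac{\log|\nu/\nu'|}{\log(1/\kappa(z))}\ :\ \nu,\nu'\text{ eigenvalues of }B_z,\ |\nu|>|\nu'|\right\}.$$

**Lemma 5.3.** *Suppose $\rho>1$, $\pi$ resolves $\varphi$, and the controller reproduces $\pi$. Then there is no infinite sequence of admissible words $z_1,z_2,\dots$ whose sets $\Theta(z_i)$ are pairwise disjoint.*

**Proof.** Suppose there is, and put $\kappa_i=\kappa(z_i)$. We build a grid of queries that contradicts Lemma 5.2.

1. **Rows.** By (G1), choose $h_i,y_i$ with $\varphi^{z_i}(b_{h_i})\ne0$ and $L_{z_i}(\varphi_{y_i})\ne0$. By (3),
   $$\varphi(b_{h_iz_i^ky_i})=m_i+\kappa_i^k(C_i+o(1)),\qquad C_i\ne0.$$
   Pass to a subsequence on which the $C_i$ have one sign. We take them positive; otherwise, negate the offsets $e^{-jZ}$ below and use $|C_i|$.

   Choose $N$ so that every coloring of an $N\times N$ grid with $Jd^2$ colors has a monochromatic $N_1\times N_1$ subgrid. Keep the first $N$ words, and take $K$ from Lemma 5.1, large enough for all of them.

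2. **Columns.** Let $Z$ be large. For $1\le j\le N$, let $k_{ij}$ be an integer nearest to $(jZ+\log C_i)/\log(1/\kappa_i)$. Then
   $$\varphi\big(b_{h_iz_i^{k_{ij}+k}y_i}\big)-m_i-e^{-jZ}$$
   is positive for $-K\le k\le-1$ and negative for $1\le k\le K$.

   By Lemma 4.5, realize $\{-m_1,\dots,-m_N\}$ with words $y_i'$ and numbers $s,t$, accurately enough to preserve these finitely many signs. The single threshold $c_j=s+te^{-jZ}$ now separates the negative from the positive $k$ in every row. Since $\pi$ resolves $\varphi$, there is a word $w_j$ such that, for each $i$, the answer at
   $$h_i\,z_i^{k_{ij}+k}\,y_i\,y_i'\,w_j$$
   for any $k\in[-K,-1]$ differs from the answer for any $k\in[1,K]$.

3. **Coefficients.** Let $\Pi_{i,\nu}$ be the spectral projections of $B_{z_i}$. Test $e$ of the controller takes the value
   $$\sum_\nu\nu^{k_{ij}+k}\,\big(\zeta_0B_{h_i}\Pi_{i,\nu}B_{y_iy_i'}\big)\big(B_{w_j}\ell_e\big). \tag{5}$$
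   By Lemma 5.1, each cell $(i,j)$ has a test $e$ and eigenvalues $|\nu|>|\nu'|$ whose coefficients $X_{ij},X'_{ij}$ in (5) are nonzero and satisfy
   $$\log|X'_{ij}/X_{ij}|=k_{ij}\log|\nu/\nu'|+O(1)=\theta jZ+O(1),\qquad\theta\in\Theta(z_i).$$
   The $O(1)$ terms are bounded independently of $Z$.

4. **Contradiction.** Number the eigenvalues in each row. Color each cell by $e$ and the numbers of $\nu,\nu'$, and pass to a monochromatic $N_1\times N_1$ subgrid. By the factorization in (5), $X$ and $X'$ have rank at most $d$ there. The number $\theta=\theta_i$ now depends only on the row, and different rows have different values. Order the rows by $\theta_i$. Then
   $$\log([X']/[X])=Z(\theta_{i'}-\theta_i)(j'-j)+O(1).$$
   The finite sets $\Theta(z_i)$ were fixed before $Z$, so the differences $\theta_{i'}-\theta_i$ are bounded below. For large $Z$, this contradicts Lemma 5.2. □

**Theorem 5.4 (Rigidity).** *Let $(M_\sigma)$ be generic with $\rho>1$, and suppose $\pi$ resolves $\varphi$. Let a semisimple controller of dimension $d$ reproduce $\pi$, and let $\mathbf H\subseteq\mathrm{GL}_d(\mathbb C)$ be the Zariski closure of the group generated by its matrices. Then there is a surjective homomorphism of algebraic groups*
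$$\chi:\mathbf H\to\mathrm{PGL}_n(\mathbb C)\quad\text{with}\quad\chi(B_\sigma)=M_\sigma\ \text{modulo scalars, for all }\sigma.$$
*In particular $d\ge n$. If $d=n$, there are a matrix $P$ and scalars $c_\sigma$ such that*
$$B_\sigma=c_\sigma P^{-1}M_\sigma P\ \text{ for all }\sigma,\qquad\text{or}\qquad B_\sigma=c_\sigma P^{-1}M_\sigma^{-\top}P\ \text{ for all }\sigma. \tag{6}$$

**Proof.** Let $\mathbf G\subseteq\mathrm{PGL}_n\times\mathbf H$ be the Zariski closure of the pairs $(M_w,B_w)$. It is a group that projects onto both factors. The kernel of the second projection is normal in the simple group $\mathrm{PGL}_n(\mathbb C)$. If the kernel is trivial, $\mathbf G$ is the graph of the required homomorphism.

Otherwise $\mathbf G=\mathrm{PGL}_n\times\mathbf H$, which is reductive because the controller is semisimple. We construct a sequence forbidden by Lemma 5.3. Let $F$ be the union of the sets $\Theta$ of the words chosen so far. Let $\omega_1,\dots,\omega_d$ be the restricted weights of the controller. Let $\omega_0$ be the first simple root of $\mathrm{PGL}_n$, which computes $\log(1/\kappa(z))$. Apply Lemma 4.1 to all restricted roots and to the forms
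$$\omega_i-\omega_{i'}-\theta\omega_0\qquad(\theta\in F).$$
None vanishes on $\mathfrak a_S$; for the displayed forms, look at the first factor and use $\theta\ne0$.

We obtain a word $z$ whose Jordan projection is regular. Its unipotent part is therefore trivial, so $B_z$ is diagonalizable, and the eigenvalues of $M_z$ have distinct moduli. A suitable even power of $z$ is admissible, and its set $\Theta$ avoids $F$. This continues indefinitely, contradicting Lemma 5.3.

Finally, the derived group of the identity component of $\mathbf H$ lies in $\mathrm{SL}_d$ and maps onto $\mathrm{PGL}_n$. Hence $d\ge n$. If $d=n$, that group is $\mathrm{SL}_n$, and $\chi$ induces an automorphism of $\mathrm{PGL}_n$. Every such automorphism is a conjugation, possibly composed with inverse transposition. □

We call $\pi$ *rigid* if it resolves $\varphi$ and $\rho>1$. Nothing above used the factorization $M_\sigma=T_aD_{a,o}$, so we also obtain a statement about weighted automata.

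**Corollary 5.5.** *For almost every family of at least two positive matrices with $\rho\ne1$, every $b_0$ and $p$, and almost every cut-point $\lambda$, the language $\{h:b_hp>\lambda\}$ is regular, or else every semisimple controller that recognizes it satisfies the conclusion of Theorem 5.4.*

**Proof.** Put $g(x)=xp$. If $\lambda\notin g(\Lambda)$, membership of a long word depends only on a bounded suffix. If $\rho<1$, the sets $g(\Delta\cdot w)$ with $|w|=k$ cover $g(\Lambda)$ and have total length tending to zero, so $g(\Lambda)$ is null. In the remaining case, apply Appendix A, Lemma 4.2 and Theorem 5.4. □

## 6. Results

### 6.1. Learning the transition and observation models

**Theorem 6.1 (All or nothing).** *For almost every $(T,\Omega)$ with $\rho\ne1$, every initial belief, every finite set of α-vectors, and almost every bias, exactly one of the following holds.*

*(i) For some $k$, the answer at every history of length at least $k$ depends only on its last $k$ letters. No answer changes under sufficiently small perturbations of $T$, $\Omega$ and the functions $Q_a$.*

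*(ii) The expert is rigid. If (1) holds, every nondegenerate POMDP with at most $n$ states that has an α-vector policy giving the same answers has the same $T$ and $\Omega$, up to renaming states.*

*If $\rho<1$, then (i) holds.*

The competing model in (ii) may have any initial belief, reward, discount and solver.

**Proof.** For almost every bias, no $b_h$ is a tie. If $\Lambda$ contains no tie either, the best action has a positive margin on the compact closure of the reachable beliefs. Uniform contraction gives the finite window. It also makes $b_h$ continuous in $(T,\Omega)$, uniformly in $h$, which gives (i). If $\rho<1$, each set $(Q_a-Q_{a'})(\Lambda)$ is null, as in Corollary 5.5, so this case holds for almost every bias.

Otherwise Lemma 4.3 shows that the expert is rigid. This excludes (i), since a finite-window policy has finitely many distinct continuations, whereas a rigid one distinguishes all of the infinitely many values $\varphi(b_h)$.

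Now assume (1), and let $M'_{a,o}$ be the competitor's letters. By Theorem 5.4, it has $n$ states and satisfies (6). Both $M_{a,o}^{-1}M_{a,o'}$ and its counterpart in the competitor are diagonal. For $o\ne o'$, the former has distinct entries almost surely. Thus $P$ is a monomial matrix. After renaming states, $P=\operatorname{diag}(\xi)$. The condition $\sum_oM'_{a,o}\mathbf 1=\mathbf 1$ becomes, in the two cases of (6),
$$T_a\Big(\sum_oc_{a,o}D_{a,o}\Big)\xi=\xi\quad\text{for all }a, \tag{7}$$
$$T_a^\top\xi=\Big(\sum_oc_{a,o}D_{a,o}^{-1}\Big)\xi\quad\text{for all }a. \tag{8}$$

We count complex dimensions. The scalars $c_{a,o}$, and $\xi$ up to scale, add $|A||O|+n-1$ parameters to $(T,\Omega)$.

- In (7), suppose $\xi$ is not proportional to $\mathbf 1$. Since $T_a\mathbf 1=\mathbf 1$, neither is the vector to which $T_a$ is applied. The equation then imposes $n$ independent conditions on each $T_a$.
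- In (8), the map $T_a\mapsto T_a^\top\xi$ is onto the vectors with the same coordinate sum as $\xi$. The equation imposes $n-1$ conditions on $T_a$, and one nontrivial condition on $(c_{a,o},\Omega_{a,o})_o$.

In both cases, the pairs $(T,\Omega)$ that admit a solution lie in an algebraic set of codimension at least $|A|(n-|O|)-(n-1)\ge1$. Its real points form a null set, which we discard.

Only (7) with $\xi$ proportional to $\mathbf 1$ remains. It gives $\sum_oc_{a,o}\Omega_{a,o}=\mathbf 1=\sum_o\Omega_{a,o}$. Since $|O|<n$, the vectors $(\Omega_{a,o})_o$ are almost surely independent. Hence every $c_{a,o}=1$ and $M'_\sigma=M_\sigma$. Summing over observations gives $T'=T$, and then $\Omega'=\Omega$. □

Some condition like (1) is needed. If $|O|\ge n$, then (7) generically has positive solutions $c$ for every $\xi$ near $\mathbf 1$. Each gives a POMDP that reproduces the answers, using an initial belief proportional to $b_0P$ and the vectors $P^{-1}(\alpha+\beta_a\mathbf 1)$.

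**Corollary 6.2.** *Assume (1). Let the prior have a density on $(T,\Omega)$, and a conditional density on $\beta$ given the remaining parameters. Query every history infinitely often, with independent errors of known probability below $1/2$. Almost surely, if the expert is rigid, the posterior on $(T,\Omega)$ given the answers alone converges to the truth, up to renaming states.*

**Proof.** Majority votes determine $\pi$. A model drawn from the posterior given all answers is almost surely nondegenerate and has policy $\pi$. By Theorem 6.1, it has the true dynamics. Apply the martingale convergence theorem. □

### 6.2. Both cases occur

If every $T_a$ is close enough to a positive matrix of rank one, each letter contracts Hilbert's metric by a factor below $1/(|A||O|)$, and so $\rho<1$. Persistent states and noisy sensors lead to the other case. Put
$$\operatorname{Jac}_\sigma=|\det M_\sigma|\,/\,\|M_\sigma\mathbf 1\|_\infty^n.$$

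**Proposition 6.3.** *Suppose two distinct letters satisfy $\operatorname{Jac}_\sigma+\operatorname{Jac}_{\sigma'}>1$. Then $\rho>1$. If the expert's best actions at the fixed beliefs of these letters differ, then $\Lambda$ contains a tie.*

**Proof.** The Jacobian of $x\mapsto x\cdot\sigma$ is $|\det M_\sigma|/(xM_\sigma\mathbf 1)^n\ge\operatorname{Jac}_\sigma$. Volume in $\Delta$ is at most a constant times diameter. Summing over words in the two letters gives $\rho\ge\operatorname{Jac}_\sigma+\operatorname{Jac}_{\sigma'}$.

Let $\Lambda_0\subseteq\Lambda$ be the attractor of these two letters. If its two images were disjoint, a small Hilbert neighborhood of $\Lambda_0$ would contain two disjoint images of itself with larger total volume. The images therefore meet, so $\Lambda_0$ is connected [6]. It contains both fixed beliefs, and hence a tie. □

For example, let $Q$ come from any fixed positive number of exact backups, and let the reward favor different actions in states 1 and 2. For one action, choose two observations whose likelihoods are nearly constant but uniquely largest in states 1 and 2, respectively. Then take all $T_a$ close to the identity. Both Jacobian bounds are near 1, and the fixed beliefs are near the two vertices, where the expert follows the immediate reward. Thus, for every problem size, there is an open set of dynamics and biases on which the expert is almost always rigid.

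### 6.3. Learning the reward model

Adding $\Phi-\gamma T_a\Phi$ to every $r_a$ is called *shaping*. Neither shaping nor positive scaling changes the optimal policy [7]. We show that these can be the only ambiguities.

Call vectors $(r_a)$ *balanced at* an interior belief $x^*$ if the numbers $x^*r_a$ are equal and the differences $r_a-r_1$, for $a\ne1$, are linearly independent. When $|A|\le n$, the rewards that are balanced somewhere form a nonempty open set.

**Lemma 6.4.** *Let $(r_a)$ be balanced at $x^*$. Suppose a continuous function near $x^*$ equals $xe_a$ wherever $a$ uniquely maximizes $xr_a$. Then $e_a-e_{a'}=t(r_a-r_{a'})$ for a single $t$ and all $a,a'$.*

**Proof.** By independence, every two regions share a facet near $x^*$, and this facet spans the hyperplane $x(r_a-r_{a'})=0$. Continuity gives $e_a-e_{a'}=t_{aa'}(r_a-r_{a'})$. Summing around a triangle of actions and using independence shows that the $t_{aa'}$ are equal. □

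Suppose $|A|(|O|-1)\ge n-1$. Fix vectors $v_{a,o}$ with $\sum_ov_{a,o}=0$ that, together with $\mathbf 1$, span $\mathbb R^n$. Call positive dynamics *$\epsilon$-slow* if all entries of $T_a-I$ and of $|O|\Omega_{a,o}-\mathbf 1-\epsilon v_{a,o}$ are below $\epsilon^2$ in modulus. For small $\epsilon$, this defines a nonempty open set.

**Theorem 6.5.** *Fix $\gamma<1$ and a balanced reward $R$. For all sufficiently small $\epsilon$, the following holds for all $\epsilon$-slow dynamics. Let $\pi$ be optimal for the infinite-horizon problem at every history. The rewards for which $\pi$ is optimal at every history, with the same dynamics and discount, are exactly*
$$r'_a=t\,r_a+\Phi-\gamma T_a\Phi,\qquad t\ge0,\quad\Phi\in\mathbb R^n.$$

**Proof.** These rewards are clearly feasible. We prove the converse in three steps.

1. **Reachable beliefs fill a ball.** We have $x\cdot\sigma=x+\epsilon u_\sigma(x)+O(\epsilon^2)$, where $u_\sigma(x)$ has entries $x(s)(v_\sigma(s)-xv_\sigma)$. At $x^*$, the vectors $u_\sigma$ span the tangent space and sum to zero. Hence there is a closed ball $\mathcal B$ about $x^*$, independent of $\epsilon$, in which every unit tangent vector has inner product bounded away from zero and positive with some $u_\sigma(x)$. Taking the radial direction shows that, for small $\epsilon$, every point of $\mathcal B$ has a preimage in $\mathcal B$ under some letter. Thus $\mathcal B\subseteq\Lambda$, and reachable beliefs are dense in $\mathcal B$.

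2. **A Lipschitz bound.** Let $R'$ be feasible, and let $V,V'$ be the optimal values. For any real $t$, put $E=R'-tR$ and $W=V'-tV$. Let $\alpha_h,\alpha'_h$ be the value vectors, under the two rewards, of following $\pi$ after $h$. They are subgradients of the convex functions $V,V'$ at $b_h$, and
   $$\|\alpha'_h-t\alpha_h\|_\infty\le\|E\|_\infty/(1-\gamma).$$
   Let $b_h$ approach a point where both values are differentiable. This bounds $W$ and its gradient almost everywhere on $\mathcal B$. So $W$ is bounded and Lipschitz there, with constants $O(\|E\|)$ independent of $t$ and $\epsilon$.

3. **Passing to the limit.** Suppose that, along a sequence $\epsilon\to0$, some feasible $R'$ is not a shaped real multiple of $R$. Shape both rewards so that $r_1=r'_1=0$. The shaped $R$ converges to $\bar R=(r_a-r_1)_a$, formed from the original reward. Choose $t$ so that $E=(e_a)$ is orthogonal to the shaped $R$, and scale $R'$ and $t$ so that $\|E\|=1$. Along a subsequence, $E\to\bar E$ and $W\to\bar W$ uniformly on $\mathcal B$.

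   Each update moves the belief by $O(\epsilon)$. Consider a reachable $x$ in the inner half of $\mathcal B$, with answer $a$. The Bellman equation for $V$ shows that $a$ maximizes $x\bar r_a$ up to $o(1)$. Combining the two Bellman equations and using Step 2 gives
   $$(1-\gamma)W(x)=xe_a+O(\epsilon).$$
   Thus $(1-\gamma)\bar W$ satisfies Lemma 6.4. Since $\bar e_1=0$, it follows that $\bar E$ is a multiple of $\bar R$. This contradicts orthogonality and $\|\bar E\|=1$.

So $R'$ is a shaped multiple $tR$. If $t<0$, then $\pi$ would be both best and worst for $R$, and all actions would tie at all reachable beliefs. This is false for small $\epsilon$. □

For the $Q_{\mathrm{MDP}}$ policy, whose α-vectors are the action values of the underlying MDP, the two identification theorems combine.

**Corollary 6.6.** *Assume (1), $|A|\le n$ and $|A|(|O|-1)\ge n-1$, and fix $\gamma$. There is a nonempty open set of models $(T,\Omega,R)$ in which almost every model is determined by its $Q_{\mathrm{MDP}}$ answers, among nondegenerate models with at most $n$ states, up to renaming, positive scaling and shaping.*

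**Proof.** Take $\epsilon$-slow dynamics with $\epsilon$ small, and rewards near a balanced one. The α-vectors are then balanced at a point inside $\mathcal B\subseteq\Lambda$, and $\rho>1$ by Proposition 6.3. The map from rewards to MDP action values is a bi-Lipschitz bijection, so Theorem 6.1 applies without bias for almost every reward. It determines $T$ and $\Omega$.

Since initial beliefs are forgotten, the expert's unique best actions on $\mathcal B$ are also best for the competitor. Apply Lemma 6.4 to $\max_ax\alpha'_a$. This gives $\alpha'_a=t\alpha_a+\Phi$, with $t>0$ because the answers agree and are not constant. The MDP Bellman equation now gives $r'_a=tr_a+\Phi-\gamma T_a\Phi$. □

## 7. Related work

Recovering a model from behavior has recently received much attention. Richens et al. [8] extract transition probabilities from an agent that is competent on a large family of goals, and [9,10] extend this to partial observability. There the experimenter varies the goal; our expert has one task, which is not disclosed. Letcher et al. [11] invert the Bellman equation given action values, and inverse filtering [12] starts from the beliefs themselves. Both use real-valued information. Harwood et al. [13] quantify the partial information in a single optimal policy under full observability. Inverse rational control [14] fits belief-based models to actions, and Theorem 6.1 addresses when such a fit can be unique.

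In a finite MDP, the rewards consistent with a deterministic policy form a polyhedral cone with nonempty interior [15]. Cao et al. [16] obtain identification from randomized policies under several discounts or environments. Choi and Kim [17] give inverse reinforcement learning algorithms for POMDPs. Theorem 6.5 needs only one deterministic policy in one finite environment.

The mechanism in case (i) is classical. It underlies Rabin's theorem on positive automata with isolated cut-points [18] and is related to Sondik's finitely transient policies [19]. We know of no earlier rigidity theorem for the non-isolated case.

Several proof ideas come from other fields. The rate $\rho$ is a form of Falconer's pressure [20]. Nearly coincident pieces of an attractor were studied by Bandt and Graf [21], and Lemma 4.5 adapts the accumulation of small displacements used by Fraser et al. [22]. Deducing conjugacy from eigenvalue data through Benoist's theorem follows Dal'Bo and Kim [23]. The volume argument in Proposition 6.3 follows Shmerkin and Solomyak [24].

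## 8. Discussion and conclusion

We have described what becomes of the feasible region of [1] as answers accumulate. Generically, and away from $\rho=1$, its dynamics either retain an open set or collapse to the symmetries in (6). Under (1), those symmetries reduce to renaming states. Partial observability is what makes this possible: the expert's belief ranges over infinitely many points, and its decision boundary can test them at every scale.

The results have limits. We do not treat $\rho=1$, and we have not proved that this set of dynamics is null. Rigidity is proved for α-vector policies and semisimple imitators. It does not cover optimal policies that need infinitely many α-vectors, although the finite-window conclusion for $\rho<1$ applies to those unchanged. Rewards are identified only on the open sets of Section 6.3. Finally, the theorems use answers at all histories and give no convergence rate. A quantitative version would show how much of this information a Bayes-risk learner collects at a given query cost.

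## Appendix A. Almost every model is generic

*Condition (G1).* Almost surely, the $T_a$ are invertible and the diagonal entries of $M_{a,o}^{-1}M_{a,o'}$, for $o\ne o'$, are multiplicatively independent. The Zariski closure of the products is then a group that contains all invertible diagonal matrices, and hence $T_a$. Its Lie algebra contains each $T_a^{-1}E_{ii}T_a$, where $E_{jk}$ denotes a matrix unit. Since $T_a$ has no zero entries, every position $(j,k)$ is nonzero in one of these matrices. Invariance under diagonal conjugation then puts every $E_{jk}$ in the Lie algebra, so the group is $\mathrm{GL}_n$.

*Condition (G2).* The normalized Perron vector is real-analytic on the connected set of positive models, and there are countably many conditions. It is therefore enough to find one model that satisfies all of them.

Let $p$ be the uniform row vector. Take $T_a=(1-\epsilon)\mathbf 1p+\epsilon I$ and pairwise nonproportional $\Omega_\sigma$. On positive columns normalized by $pq=1$, the letter $\sigma$ acts by
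$$q\mapsto(1-\epsilon)\mathbf 1+\epsilon\,\frac{D_\sigma q}{pD_\sigma q}.$$
Every image, and hence every Perron vector, is within $n\epsilon$ of $\mathbf 1$. The image of such a vector is within $O(\epsilon^2)$ of $(1-\epsilon)\mathbf 1+\epsilon\Omega_\sigma/(p\Omega_\sigma)$. For small $\epsilon$, it determines $\sigma$. Removing letters one at a time, by invertibility, proves (G2).

Both arguments extend to arbitrary families of at least two positive matrices. For (G1), work in an eigenbasis of one matrix. Almost surely, its eigenvalues are multiplicatively independent and a second matrix has no zero entries in that basis.
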